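# Nonsmooth Convex Optimization under Heavy-Tailed Noise: Optimal Confidence with an Effective Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonsmooth convex optimization when the $p$-th moment of the gradient noise, $p\in(1,2]$, is at most $\sigma_l^p$ in norm and at most $\sigma_s^p$ in every direction. The high-probability rate of Liu (2026) and its sharpening by Zhang et al. (2026) both contain the term $GD/\sqrt T$, where $G$ is the Lipschitz constant, $D$ the initial distance and $T$ the number of queries. We replace $G$ by an *effective Lipschitz constant* $G_\Lambda\le G$: the best Lipschitz constant attainable with an unknown preconditioner of log-determinant at most $\Lambda$. For failure probability $\delta\ge1/\mathrm{poly}(T)$ and $T\gtrsim d_{\rm eff}=\sigma_l^2/\sigma_s^2$, we prove the dimension-free rate
$$O\Big(\frac{G_\Lambda D}{\sqrt T}+\sigma_sD\Big(\frac{d_{\rm eff}+\ln(1/\delta)}{T}\Big)^{1-\frac1p}\Big)\qquad\text{with }\Lambda\gtrsim T^{\frac p{3p-2}}\ge\sqrt T .$$
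The noise term is minimax optimal, and no assumption is added. The first term improves by a power of $T$ when the subgradients have polynomial spectral decay, and by a factor $e^{-\Lambda/(2d)}$ for every problem in dimension $d$. We also treat smaller $\delta$, strongly convex problems, and unknown $G_\Lambda$.

## 1 Introduction

Under heavy-tailed noise, stochastic gradients are usually clipped before they are used. Write $\ell\asymp1+\ln(1/\delta)$. Theorem 1 of Liu (2026) shows that Clipped SGD has, with probability $1-\delta$, error
$$O\Big(\frac{(\varphi+\ell)GD}{T}+\frac{GD}{\sqrt T}+\sigma_sD\Big(\frac{d_{\rm eff}+\sqrt{d_{\rm eff}}\,\ell}{T}\Big)^{1-\frac1p}\Big),\tag{1}$$
where $\varphi\lesssim d_{\rm eff}+\sqrt{d_{\rm eff}}\,\ell$. Using a different algorithm, Zhang et al. (2026) improved this to
$$O_p\Big(\frac{\ell GD}{T}+\frac{(G+\sigma_l)D}{\sqrt T}+\sigma_sD\Big(\frac{d_{\rm eff}+\ell}{T}\Big)^{1-\frac1p}\Big).\tag{2}$$

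The last term of (2) is optimal, but it need not be the largest. For $p=2$ and $G\gg\sigma_l+\sigma_s\sqrt\ell$, the term $GD/\sqrt T$ dominates at every horizon. For $p<2$, it dominates up to a horizon proportional to $G^{2p/(2-p)}$. A single steep direction is enough to make both bounds large.

This work shows that a growing number of steep directions can be removed from the rate while the noise term stays optimal. The algorithm is not told these directions. Concretely:

1. We replace $G$ by $G_\Lambda$ with $\Lambda\gtrsim T^{p/(3p-2)}$, with no extra logarithmic factor when $\delta\ge1/\mathrm{poly}(T)$ (Theorem 1).
2. Under exactly the assumptions of (1), the minimax rate is reached for every $p\in(1,2]$ after a time that is polynomial in $d$ and polylogarithmic in $G$ (Corollary 1).
3. The improvement extends to strongly convex problems (Theorem 2) and to unknown $G_\Lambda$ (Theorem 3).

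Like (2), these are results on oracle complexity. Our algorithm is not Clipped SGD. It uses exact moments of log-concave densities, and we make no claim about running time.

### 1.1 Related Work

**High-probability rates.** Liu and Zhou (2023) analyze Clipped SGD under a norm moment alone. Das et al. (2024) introduce the effective dimension for $p=2$, and Liu (2026) treats all $p$. The closest result to ours is (2).

**Dependence on the Lipschitz constant.** Minibatched cutting-plane methods depend logarithmically on $G$, but multiply the cost of the noise by $d$ (Gladin et al., 2022). Marsden et al. (2025) avoid this factor, up to logarithms, for isotropic light-tailed noise. We use their observation that a cut only has to be accurate in the direction of the minimizer. Rodomanov and Nesterov (2021) combine subgradient and ellipsoid steps without noise. Our $G_\Lambda$ is related to the restricted Lipschitz coefficients of Li et al. (2022) and to the information gain of Srinivas et al. (2010).

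**Techniques.** Gradient descent can be written as exponential weights with a Gaussian prior and a constraint on the mean (van der Hoeven et al., 2018). Weighted centroids appear in Bubeck et al. (2020), and soft log-concave updates at the centroid in Paes Leme et al. (2022). Catoni and Giulini (2017) and Zhang et al. (2026) use Gaussian comparators to separate $\sigma_l$ from $\sigma_s$. Our filter draws on spectral stability in robust estimation (Diakonikolas et al., 2020) and on barrier potentials (Batson et al., 2012).

## 2 Preliminary

**Notation.** We write $\|v\|_A^2=v^\top Av$ and $s_+=\max\{s,0\}$. Matrix norms are operator norms. $O(\cdot)$ hides absolute constants, which do not depend on $p$.

We minimize $F=f+r$ over a nonempty closed convex set $\mathbb X\subseteq\mathbb R^d$, where $r$ and $\mathbb X$ are known. The assumptions are those of Liu (2026).

**Assumption 1.** $F$ attains its minimum $F_\star$ on $\mathbb X$ at some $x_\star$. We are given $x_1\in\mathbb X$ and $D>0$ with $\|x_1-x_\star\|\le D$.

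**Assumption 2.** $f,r:\mathbb R^d\to\mathbb R$ are convex, and $r$ is $\mu$-strongly convex on $\mathbb X$ for some $\mu\ge0$.

**Assumption 3.** $\|\nabla f(x)\|\le G$ on $\mathbb X$, where $\nabla f(x)\in\partial f(x)$ and $G>0$.

**Assumption 4.** A query at $x\in\mathbb X$ returns $\nabla f(x)+\xi$, using fresh randomness. The law of $\xi$ may depend on $x$. For some $p\in(1,2]$ and $0<\sigma_s\le\sigma_l$,
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^p\le\sigma_l^p,\qquad \mathbb E|\langle e,\xi\rangle|^p\le\sigma_s^p\quad\text{for all unit vectors }e .$$

Given $T\in\mathbb N$ and $\delta\in(0,1]$, we set $C_0=10^5$ and
$$d_{\rm eff}=\frac{\sigma_l^2}{\sigma_s^2},\qquad \ell=\ln\frac{16}\delta,\qquad K=d_{\rm eff}+\ell,\qquad b=\Big\lceil 8+\frac{16\ell}{\ln(e+\sqrt T/\ell)}\Big\rceil .$$
We always have $b\le25\ell$. Moreover, $b=O(1)$ when $\delta\ge1/\mathrm{poly}(T)$.

For $\Lambda\ge0$, the **effective Lipschitz constant** is
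$$G_\Lambda=\min_{A\succeq I,\ \ln\det A\le\Lambda}\ \sup_{x\in\mathbb X}\|\nabla f(x)\|_{A^{-1}} .\tag{3}$$
The minimum exists by compactness. Taking $A=I$ gives $G_\Lambda\le G$, so (3) places no new restriction on $f$. The following bounds are proved in Appendix A.

**Proposition 1.** Let $\Lambda>0$.

1. Always, $G_\Lambda\le Ge^{-\Lambda/(2d)}$.
2. If all $\nabla f(x)$ lie within distance $w$ of a subspace of dimension $j\ge1$, then $G_\Lambda\le w+Ge^{-\Lambda/(2j)}$.
3. If all $\nabla f(x)$ lie in a centered ellipsoid with semi-axes $s_i\le Gi^{-\alpha}$, $\alpha>0$, then $G_\Lambda\le G(2\alpha/\Lambda)^\alpha$.

Item 3 covers $f(x)=\phi(Wx)$ when $\phi$ is convex and 1-Lipschitz and $W$ has singular values $s_i$.

## 3 The Tilt-and-Cut Method

Appendix B re-centers and rescales the problem, and absorbs $r$ into one extra coordinate. We describe the method for the resulting *normalized problem*: minimize a convex $f$ over a compact convex subset $\mathcal K$ of the unit ball.

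Every minibatch passes through the following filter.

---
**Algorithm 1: Filter$(m,n,\kappa)$**

Initialize $M=0$ and $\tau=\sigma_s(200mn/\kappa)^{1/p}$. When called at a point $z$:

1. Query $z$ a total of $2n$ times. Let $\bar g'$ be the mean of the first $n$ answers. Let $g_1,\dots,g_n$ be the others, with mean $\bar g$. Put $S=\tau^{-2}\sum_i(g_i-\bar g)(g_i-\bar g)^\top$.
2. Let $\beta$ minimize $\beta-\ln\det(I-M/\beta)$ subject to $\beta\ge\kappa$ and $\beta>\|M\|$. Put $R=(\beta I-M)^{-1}$.
3. Compute
$$\omega=\mathrm{Tr}\big((R+zz^\top+I/\kappa)S\big)+\frac{n^2\|\bar g-\bar g'\|^2}{\kappa\tau^2}.$$
4. If $\omega\le1/2$, *accept*: set $M\leftarrow M+S$ and return $(\bar g',\bar g)$. Otherwise *reject*.

---

The method maintains a density on the whole space. For a density $\pi$, let $\Pi(\pi)\propto\pi(u)e^{\langle\theta,u\rangle}$, where $\theta$ minimizes
$$\psi(\theta)=\ln\mathbb E_{u\sim\pi}e^{\langle\theta,u\rangle}-\min_{y\in\mathcal K}\langle\theta,y\rangle .\tag{4}$$
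By Lemma 2, the mean of $\Pi(\pi)$ lies in $\mathcal K$.

The inputs include $\Lambda$ and a number $\bar G>0$, intended as an upper bound on $G_\Lambda$. With $c$ a sufficiently large absolute constant, set
$$N=\Big\lfloor\frac T{6b}\Big\rfloor,\qquad m=\lceil2000\Lambda\rceil,\qquad B=\Big\lceil\frac{Nb}m\Big\rceil,$$
$$\varepsilon_1=\sigma_s\Big(\frac K{Nb}\Big)^{1-\frac1p},\qquad\varepsilon_2=\sigma_sB^{\frac1p-1},$$
$$\gamma=c\Big(\frac{\bar G}{\sqrt\Lambda}+\varepsilon_1\sqrt{\frac N\Lambda}+\varepsilon_2\Big),\qquad\eta=\frac1{24\gamma}\sqrt{\frac\Lambda N}.\tag{5}$$

---
**Algorithm 2: Tilt-and-Cut**

Create a *tilt filter* Filter$(N,b,K)$ and a *cut filter* Filter$(m,B,m)$. Let $\pi_1=\Pi(\mathcal N(0,I/\Lambda))$. For $t=1,\dots,N$:

1. Let $z_t$ and $C_t$ be the mean and covariance of $\pi_t$. Set $h_t=0$. Toss a coin that shows heads with probability $m/(4N)$.
2. **Heads.** Call the cut filter at $z_t$, unless it has already been called $m$ times. If it accepts, *cut*: set $h_t(u)=\langle\bar g_t,u-z_t\rangle_+/\gamma$.
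3. **Tails.** Call the tilt filter at $z_t$. If it accepts and $\|\bar g'_t\|_{C_t}\le6\gamma$, *tilt*: set $h_t(u)=\eta\langle\bar g_t,u-z_t\rangle$.
4. Normalize $\pi_te^{-h_t}$ and apply $\Pi$ to obtain $\pi_{t+1}$.

Let $\mathcal T$ and $\mathcal C$ be the sets of rounds with a tilt and with a cut. Output the average of $z_t$ over $\mathcal T$, or $z_1$ if $\mathcal T$ is empty.

---

## 4 Refined High-Probability Rates

Throughout, we write
$$\nu_0=\sigma_s\Big(\frac KT\Big)^{1-\frac1p}+\sigma_s\Big(\frac\Lambda T\Big)^{1-\frac1p}\sqrt{\frac{\Lambda b}T},\qquad\nu=\nu_0+\bar G\sqrt{\frac bT}.\tag{6}$$

### 4.1 General Convex Case

**Theorem 1.** Under Assumptions 1–4, let $K\le\Lambda\le T/(C_0b)$ and $\bar G\ge G_\Lambda$. Algorithm 2 makes at most $T$ queries. With probability at least $1-\delta$, its output $\hat x$ satisfies $F(\hat x)-F_\star=O(D\nu)$.

In particular, if $T\ge C_0Kb$ and
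$$K\le\Lambda\le\Lambda_\star:=K\Big(\frac T{C_0Kb}\Big)^{\frac p{3p-2}},$$
then the second term of $\nu_0$ is at most the first, and
$$F(\hat x)-F_\star=O\Big(\bar GD\sqrt{\frac bT}+\sigma_sD\Big(\frac{d_{\rm eff}+\ell}T\Big)^{1-\frac1p}\Big).\tag{7}$$

To compare with earlier bounds, first let $\delta\ge1/\mathrm{poly}(T)$, so that $b=O(1)$. The choice $\bar G=G$ is always valid, and it already makes (7) at least as good as (1) and (2), up to constants. The choice $\Lambda=\Lambda_\star$ and $\bar G=G_{\Lambda_\star}$ improves the Lipschitz term as follows.

| Setting | Term in (1) and (2) | Term in (7) |
|---|---|---|
| Any problem in $\mathbb R^d$ | $GD/\sqrt T$ | $GDe^{-\Lambda_\star/(2d)}/\sqrt T$ |
| Subgradients within $w$ of a $j$-dimensional subspace | $GD/\sqrt T$ | $(w+Ge^{-\Lambda_\star/(2j)})D/\sqrt T$ |
| Semi-axes $s_i\le Gi^{-\alpha}$ | $GD/\sqrt T$ | $O_\alpha\big(GD\,T^{-\frac12-\frac{\alpha p}{3p-2}}\big)$ |

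The last two rows do not involve $d$. Thus, even for $p=2$, any polynomial decay eventually makes the rate independent of $G$, uniformly in the dimension.

For smaller $\delta$, the Lipschitz term has an extra factor $\sqrt b\le5\sqrt\ell$. It still improves on $GD/\sqrt T$ whenever $G_{\Lambda_\star}\ll G/\sqrt b$. In other cases, (2) may be the better bound.

**Corollary 1.** Under Assumptions 1–4, error $O(\sigma_sD(K/T)^{1-1/p})$ is attained with probability at least $1-\delta$ as soon as
$$T\ge C_0\,bK\max\Big\{1,\frac{2d\ln(G/\sigma_s)}K\Big\}^{3-\frac2p}.$$

*Proof.* Take $\Lambda=\max\{K,2d\ln(G/\sigma_s)\}$. The condition on $T$ gives $\Lambda\le\Lambda_\star$, and Proposition 1 allows $\bar G=\sigma_s$. In (7), use $\sqrt{b/T}\le5\sqrt{K/T}\le5(K/T)^{1-1/p}$. ∎

### 4.2 Strongly Convex Case

**Theorem 2.** Under Assumptions 1–4 with $\mu>0$, let $\Lambda\ge K$, $\bar G\ge G_\Lambda$ and $H=\lceil\log_2\ln(e^2+\mu D/\nu)\rceil$. Suppose $T\ge64C_0H^6\Lambda b$. A restarted version of Algorithm 2 makes at most $T$ queries and, with probability at least $1-\delta$, guarantees
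$$\frac\mu2\|\hat x-x_\star\|^2\le F(\hat x)-F_\star=O(\nu^2/\mu).$$

For $\Lambda\le\Lambda_\star$, this rate is
$$O\Big(\frac{b\,\bar G^2}{\mu T}+\frac{\sigma_s^2}\mu\Big(\frac{d_{\rm eff}+\ell}T\Big)^{2-\frac2p}\Big).$$
The corresponding bounds of Liu (2026) and Zhang et al. (2026) contain $G^2/(\mu T)$.

## 5 Proof Sketch and New Insights

We track $\mathrm{KL}(\rho\|\pi_t)$ for $\rho=\mathcal N(x_\star,A^{-1}/\Lambda)$, where $A$ is as in (3). This divergence starts at $O(\Lambda)$ in every dimension. The algorithm never uses $A$.

**Cuts.** Call round $t$ *steep* if $\|\nabla f(z_t)\|_{C_t}>5\gamma$. An accurate cut in a steep round removes a constant fraction of the mass of $\pi_t$. It costs little under $\rho$, which is narrow in the directions where subgradients are large. Only $O(\Lambda)$ such cuts can occur. Since cuts are attempted at random times, at most half of all rounds can be steep.

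**Tilts.** In the other rounds, the method behaves like SGD with Lipschitz constant $\gamma\sqrt\Lambda$. Tilts are linear, so their noise cancels across rounds. The error is $O(\gamma\sqrt{\Lambda/N})$, which is far below the accuracy $\gamma$ required of a cut.

**Filtering.** Clipping around zero would bring back $G$. Algorithm 1 decides using only differences of samples, so its decisions are unaffected by the size of $\nabla f$. Its barrier controls the accumulated scatter in all directions at once, including the unknown direction of $x_\star$. This makes $d_{\rm eff}$ and $\ell$ add, as the next lemma shows.

For the $t$-th call of a filter, let $a_t$ be the indicator of acceptance. Put $\bar\xi_t=\bar g_t-\nabla f(z_t)$ and $\bar\xi'_t=\bar g'_t-\nabla f(z_t)$.

**Lemma 1.** Suppose $\max\{d_{\rm eff},\ell\}\le\kappa\le m$ and $n\ge\max\{8,16\ell/\ln(em/\ell)\}$. Put $\varepsilon=\sigma_s(\kappa/(mn))^{1-1/p}$, and fix $x_\star$ in the unit ball. Let Filter$(m,n,\kappa)$ be called at most $m$ times, at adaptively chosen points $z_t$ of the unit ball. Let $\chi_t\in\{0,1\}$ be determined by the past and $\bar g'_t$.

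1. Given the past, each of the events $a_t=0$, $\|\bar\xi_t\|>20\sqrt m\,\varepsilon$ and $\|\bar\xi'_t\|>20\sqrt m\,\varepsilon$ has probability at most $1/10$.
2. With probability at least $1-5e^{-\ell}$,
$$\sum_ta_t\|\bar g_t-\bar g_t'\|^2\le O(m^2\varepsilon^2),\qquad\sum_ta_t\chi_t\langle\bar\xi_t,x_\star-z_t\rangle\le O(m\varepsilon),\tag{8}$$
and, if $\kappa=m$,
$$\sum_ta_t\Big(|\langle\bar\xi_t,x_\star-z_t\rangle|+\frac{\|\bar\xi_t\|}{\sqrt m}\Big)\le O(m\varepsilon).\tag{9}$$

## 6 Extension to an Unknown Effective Lipschitz Constant

The success of a run can be certified from its own data (Appendix D). This allows a search over $\bar G$.

**Theorem 3.** Under Assumptions 1–4, let $H=\lceil\log_2(2+G/\nu_0)\rceil$. Suppose $\Lambda\ge\max\{K,2H\}$ and $T\ge64C_0H^6\Lambda b$. There is an algorithm that is given $G$ but not $G_\Lambda$, makes at most $T$ queries, and guarantees with probability at least $1-\delta$
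$$F(\hat x)-F_\star=O\big(D\nu\ln^5(e\nu/\nu_0)\big),$$
where $\nu$ is evaluated at $\bar G=G_\Lambda$.

The logarithmic factor is constant whenever the noise terms dominate.

## 7 Comparison with Lower Bounds

Let $d\ge\lceil d_{\rm eff}\rceil$ and $\delta<1/10$. Every algorithm has worst-case $(1-\delta)$-quantile error
$$\Omega_p\big(D\min\{G,\sigma_s(K/T)^{1-1/p}\}\big).$$
This is Theorem 2.2 of Zhang et al. (2026), building on Liu (2026). Corollary 1 therefore gives the minimax rate whenever $G\ge\sigma_s$.

In sufficiently high dimension, noiseless $\bar G$-Lipschitz problems force error $\Omega(\bar GD/\sqrt T)$ (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017). Every $\bar G$-Lipschitz problem satisfies $G_\Lambda\le\bar G$, so both lower bounds apply to the larger class $\{G_\Lambda\le\bar G\}$. Hence (7) is the dimension-free minimax rate of this class when $b=O(1)$ and $\bar G\ge\sigma_s(K/T)^{1-1/p}$. The class contains functions with Lipschitz constant $e^{\Lambda/2}\bar G$.

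## 8 Conclusion and Future Work

We replaced $G$ in the high-probability rate by $G_\Lambda$, with $\Lambda$ polynomially large in $T$, while keeping the optimal noise term. Three questions remain.

**The range of $\Lambda$.** We do not prove that the second term of $\nu_0$ is optimal.

**The factor $b$.** We do not know the best dependence of the Lipschitz term on superpolynomially small $\delta$.

**Computation.** It would be useful to obtain (7) at a cost per iteration close to that of Clipped SGD.

## Appendix A: Upper Bounds on $G_\Lambda$

*Proof of Proposition 1.* For item 2, let $A$ act as $e^{\Lambda/j}I$ on the subspace and as $I$ on its orthogonal complement. Item 1 is the case $j=d$, $w=0$.

For item 3, put $j=\Lambda/(2\alpha)$. Take $A$ diagonal in the axes of the ellipsoid, with $A_{ii}=\max\{1,(j/i)^{2\alpha}\}$. Then
$$\ln\det A\le2\alpha\int_0^j\ln(j/s)\,ds=\Lambda,\qquad\|\nabla f(x)\|_{A^{-1}}^2\le\max_i\frac{s_i^2}{A_{ii}}\le G^2j^{-2\alpha}.\qquad∎$$

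## Appendix B: Reduction to the Normalized Problem

Translate so that $x_1=0$. Let $\mathbb X_D=\{x\in\mathbb X:\|x\|\le D\}$, and let $x_0$ minimize $r$ on $\mathbb X_D$. Define
$$\mathcal K=\Big\{(y,s):2Dy\in\mathbb X_D,\ \frac{r(2Dy)-r(x_0)}{4GD}\le s\le\frac12\Big\},\qquad\tilde f(y,s)=\frac{f(2Dy)}{2D}+2Gs .$$
The set $\mathcal K$ is compact, convex and contained in the unit ball.

On $\mathcal K$ we have $2D\tilde f(y,s)\ge F(2Dy)-r(x_0)$. Also,
$$r(x_\star)-r(x_0)\le f(x_0)-f(x_\star)\le2GD .$$
So equality holds at a point of $\mathcal K$ with $2Dy=x_\star$. Consequently, error $\epsilon$ for $\tilde f$ at $(y,s)$ gives error at most $2D\epsilon$ for $F$ at $2Dy$.

Appending the coordinate $2G$ to each oracle answer gives an oracle for $\tilde f$. It satisfies Assumption 4 with the same constants.

Finally, suppose $\bar G\ge\max\{G_\Lambda,Ge^{-\Lambda/2}\}$ and let $A$ attain (3). Then $\tilde A=\mathrm{diag}(A,e^\Lambda)$ satisfies
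$$\tilde A\succeq I,\qquad\ln\det\tilde A\le2\Lambda,\qquad\|\nabla\tilde f\|_{\tilde A^{-1}}\le\sqrt5\,\bar G\le3\bar G\quad\text{on }\mathcal K.\tag{10}$$
In the normalized problem we write $f$, $x_\star$ and $f_\star$ for $\tilde f$, a fixed minimizer and the minimum value.

## Appendix C: Error Bounds for the Filter

*Proof of Lemma 1.* We may assume there are exactly $m$ calls, by appending dummy calls with $\chi_t=0$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything that precedes the samples of call $t$. Write $\xi_{t,i}=g_{t,i}-\nabla f(z_t)$ and
$$\lambda=\frac{n\sigma_s^p}{\tau^p}=\frac\kappa{200m}\le\frac1{200}.$$
We repeatedly use $\sigma_l\le\sqrt\kappa\,\sigma_s$. Facts (F1)–(F4) are stated in Appendix E.2.

**Step 1: the barrier.** Let $\Omega(M)$ be the minimum value in step 2 of Algorithm 1. If $M=0$, the minimizer is $\kappa$. Otherwise, the objective is strictly convex and tends to infinity at both ends of $(\|M\|,\infty)$, so the minimizer exists. We have $\Omega(0)=\kappa$ and $\Omega(M)\ge\|M\|$.

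The derivative of the objective at the minimizer is $1-\mathrm{Tr}(R-I/\beta)$, and it is nonnegative. Therefore
$$R\preceq P+I/\kappa,\qquad\text{where }P:=R-I/\beta\succeq0\text{ and }\mathrm{Tr}P\le1.\tag{11}$$

On acceptance, $\mathrm{Tr}(RS)\le\omega\le1/2$. The same $\beta$ is then feasible for $M+S$, and
$$\Omega(M+S)\le\Omega(M)-\ln\det(I-R^{1/2}SR^{1/2})\le\Omega(M)+2\omega.\tag{12}$$

**Step 2: the score.** For a fixed $Q\succeq0$, take $\zeta\sim\mathcal N(0,Q)$ independent of $\xi$. The $p$-th absolute moment of a standard Gaussian lies in $[2/\pi,1]$. Hence
$$\mathbb E(\xi^\top Q\xi)^{p/2}\le\frac\pi2\,\mathbb E|\langle\zeta,\xi\rangle|^p\le\frac\pi2\,\sigma_s^p(\mathrm{Tr}Q)^{p/2}.$$

We apply this with $Q=P+z_tz_t^\top$, whose trace is at most 2. By (11) and $\tau^2S_t\preceq\sum_i\xi_{t,i}\xi_{t,i}^\top$,
$$\tau^2\omega_t\le\sum_i\xi_{t,i}^\top Q\xi_{t,i}+\frac2\kappa\sum_i\|\xi_{t,i}\|^2+\frac{\|n(\bar\xi_t-\bar\xi'_t)\|^2}\kappa .$$
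Subadditivity of $s\mapsto s^{p/2}$, with (F2) for the last term, gives
$$\mathbb E_t\omega_t^{p/2}\le(\pi+2+4)\lambda\le10\lambda .$$
Thus $\mathbb P_t(a_t=0)\le20\lambda\le1/10$.

By (F2) again,
$$\mathbb E_t\|\bar\xi_t\|\le2\sigma_ln^{\frac1p-1}\le2\varepsilon\sqrt\kappa\,(m/\kappa)^{1-\frac1p}\le2\sqrt m\,\varepsilon .$$
The same holds for $\bar\xi'_t$. Markov's inequality completes part 1.

Since $\mathbb E_t[a_t\omega_t]\le10\lambda$, (F1) and (12) show that, with probability at least $1-e^{-\ell}$,
$$\sum_ta_t\omega_t\le20m\lambda+\ell\le2\kappa,\qquad\Big\|\sum_ta_tS_t\Big\|\le5\kappa.\tag{13}$$
Note also that $\kappa\tau/n\le200m\varepsilon$. The last term in the definition of $\omega_t$ now gives the first bound in (8).

**Step 3: from scatter to noise.** Define the Hilbert norm
$$|v|_t^2=\frac{\langle v,x_\star-z_t\rangle^2+\|v\|^2/\kappa}{\tau^2}.$$
Minkowski's inequality gives $(\mathbb E_t|\xi_{t,i}|_t^p)^{1/p}\le3\sigma_s/\tau$. Hence $n\,\mathbb E_t|\xi_{t,1}|_t^p\le9\lambda$. On the event (13),
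$$\sum_ta_t\sum_i|\xi_{t,i}-\bar\xi_t|_t^2\le\sum_ta_t\big(2x_\star^\top S_tx_\star+2\omega_t\big)\le14\kappa.\tag{14}$$

Let $q_t$ be the $\lceil n/2\rceil$-th smallest of the numbers $|\xi_{t,i}|_t$. At least $n/2$ indices satisfy $|\bar\xi_t|_t^2\le2q_t^2+2|\xi_{t,i}-\bar\xi_t|_t^2$. Averaging over these indices yields
$$\sum_i|\xi_{t,i}|_t^2=n|\bar\xi_t|_t^2+\sum_i|\xi_{t,i}-\bar\xi_t|_t^2\le2nq_t^2+5\sum_i|\xi_{t,i}-\bar\xi_t|_t^2.\tag{15}$$

Put $Y_t=(q_t\tau/(12\sigma_s))^2$. If $Y_t>y$, then at least $n/2$ of the numbers $|\xi_{t,i}|_t$ exceed $12\sigma_s\sqrt y/\tau$. By Markov's inequality and independence,
$$\mathbb P_t(Y_t>y)\le2^n(4\sqrt y)^{-n/2}=y^{-n/4}\qquad(y\ge1).$$
As $n\ge8$, this implies $\mathbb E_tY_t\le2$.

Take $y_0=em/\ell$. The assumption on $n$ gives
$$\mathbb P(\max_tY_t>y_0)\le my_0^{-n/4}\le\ell y_0^{-n/8}\le\ell e^{-2\ell}\le e^{-\ell}.$$
Applying (F1) to $\min\{Y_t,y_0\}$, we get $\sum_tY_t\le4m+em\le7m$ with probability at least $1-2e^{-\ell}$. Since $\sigma_s\le\tau$, it follows that $\sum_tnq_t^2\le1008\,m\lambda\le6\kappa$. Together with (14) and (15), this proves
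$$\sum_ta_t\sum_i|\xi_{t,i}|_t^2\le82\kappa.\tag{16}$$

**Step 4: signed errors.** For every real $s$,
$$e^{s-s^2}\le1+s+|s|^p.\tag{17}$$
Indeed, for $s\ge-1/2$ the left side is at most $1+s$. For $s<-1/2$, the left side is below $1/2$ and the right side is at least $3/4$.

Let $Z_{t,i}=\langle\xi_{t,i},x_\star-z_t\rangle/\tau$ and $W_t=\sum_i(Z_{t,i}-Z_{t,i}^2)$. By (17), $\mathbb E_te^{W_t}\le e^{9\lambda}$. Given the past, $\chi_t$ is independent of $W_t$. Therefore
$$\mathbb E_te^{a_t\chi_tW_t}\le\mathbb E_te^{\chi_tW_t}+\mathbb P_t(a_t=0)\le e^{9\lambda}+20\lambda\le e^{29\lambda}.$$
Iterating and applying Markov's inequality gives $\sum_ta_t\chi_tW_t\le29m\lambda+\ell\le2\kappa$ with probability at least $1-e^{-\ell}$.

By (16), $\sum_ta_t\chi_t\sum_iZ_{t,i}\le84\kappa$. Multiplying by $\tau/n$ gives the second bound in (8).

**Step 5: absolute errors.** Let $\zeta$ be an auxiliary centered Gaussian vector with $\mathbb E_\zeta\langle\zeta,v\rangle^2=|v|_t^2$ for all $v$. Define
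$$U(\zeta)=\Big|\sum_i\langle\zeta,\xi_{t,i}\rangle\Big|-\sum_i\langle\zeta,\xi_{t,i}\rangle^2-n\,\mathbb E_t|\langle\zeta,\xi_{t,1}\rangle|^p,$$
where the last expectation is over the noise only. Applying (17) with both signs gives $\mathbb E_te^{U(\zeta)}\le2$ for each fixed $\zeta$. By Jensen's inequality, $\mathbb E_t\exp(\mathbb E_\zeta U)\le2$. Hence
$$U_t:=\sqrt{2/\pi}\;n|\bar\xi_t|_t-\sum_i|\xi_{t,i}|_t^2$$
satisfies $\mathbb E_te^{U_t}\le2e^{9\lambda}$, and so $\mathbb E_te^{a_tU_t}\le1+2e^{9\lambda}\le e^2$.

Thus $\sum_ta_tU_t\le2m+\ell\le3m$ with probability at least $1-e^{-\ell}$. If $\kappa=m$, (16) gives $\sum_ta_tn|\bar\xi_t|_t=O(m)$. Since now $\tau/n\le200\varepsilon$, this proves (9).

The failure probabilities in Steps 2–5 sum to at most $5e^{-\ell}$. ∎

## Appendix D: Full Theorem and Proofs

Call a run of Algorithm 2 **certified** if $|\mathcal T|\ge N/8$ and there is a matrix $A$ with
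$$A\succeq I,\qquad\ln\det A\le2\Lambda,\qquad\sum_{t\in\mathcal C}\|\bar g_t\|_{A^{-1}}\le\gamma\Lambda^{3/2}.\tag{18}$$
This property depends only on observed data.

**Theorem 4 (full statement of Theorem 1).** Under Assumptions 1–4, let $K\le\Lambda\le T/(C_0b)$ and $\bar G\ge Ge^{-\Lambda/2}$. Algorithm 2 makes at most $T$ queries. With probability at least $1-\delta$, both of the following hold.

1. If the run is certified, then $F(\hat x)-F_\star=O(D\nu)$.
2. If $\bar G\ge G_\Lambda$, then the run is certified.

To deduce Theorem 1, note that every $A$ in (3) has $\|A\|\le e^\Lambda$. So when $\bar G\ge G_\Lambda$, we may replace $G$ by $\min\{G,e^{\Lambda/2}\bar G\}$ in Assumption 3.

### D.1 General Convex Case

*Proof of Theorem 4.* We work in the normalized problem. Lemmas 2 and 3 are in Appendix E.1.

**Step 1: parameters.** From $T\ge C_0\Lambda b$ and $b\le25\ell\le25\Lambda$, we get
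$$N\ge\frac T{12b}\ge\max\{m,\sqrt T\},\qquad 2000\ell\le m\le2001\Lambda .$$
The number of queries is at most $2Nb+2mB\le6Nb\le T$.

Since $eN/\ell\ge e+\sqrt T/\ell$, we have $b\ln(eN/\ell)\ge16\ell$. The function $s\mapsto\ln(es/\ell)/s$ decreases for $s\ge\ell$. Hence
$$B\ln(em/\ell)\ge\frac{Nb}m\ln(em/\ell)\ge b\ln(eN/\ell)\ge16\ell .$$
Also $B\ge b\ge8$. So Lemma 1 applies to the tilt filter with $\varepsilon=\varepsilon_1$ and $\chi_t=\mathbf 1[\|\bar g'_t\|_{C_t}\le6\gamma]$. It applies to the cut filter with $\varepsilon=\varepsilon_2$.

**Step 2: the good event.** By (5),
$$\eta N\varepsilon_1\le\Lambda/c,\qquad\varepsilon_2\le\gamma/c,\qquad\max\{\bar G,\sqrt N\varepsilon_1\}\le\gamma\sqrt\Lambda/c .$$
For $c$ large enough, (8) and (9) therefore give, with probability at least $1-10e^{-\ell}$,
$$\eta\sum_{t\in\mathcal T}\langle\bar\xi_t,x_\star-z_t\rangle+\frac{\eta^2}\Lambda\sum_{t\in\mathcal T}\|\bar g_t-\bar g_t'\|^2\le\Lambda,\tag{19}$$
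$$\sum_{t\in\mathcal C}|\langle\bar\xi_t,x_\star-z_t\rangle|\le\gamma\Lambda,\qquad\sum_{t\in\mathcal C}\big(3\bar G+\|\bar\xi_t\|\big)\le\gamma\Lambda^{3/2}.\tag{20}$$

Let $N_{\rm st}$ be the number of steep rounds, those with $\|\nabla f(z_t)\|_{C_t}>5\gamma$. Call a cut *effective* if $\|\bar g_t\|_{C_t}\ge4\gamma$, and let $J$ be the number of effective cuts.

For $c$ large enough, both $20\sqrt N\varepsilon_1$ and $20\sqrt m\,\varepsilon_2$ are at most $\gamma\sqrt\Lambda$. By (F3), $\|v\|_{C_t}\le\|v\|/\sqrt\Lambda$. Part 1 of Lemma 1 then has two consequences, given the past:

- In a steep round with the cut filter still available, an effective cut occurs with probability at least $0.8\,m/(4N)$.
- In a round that is not steep, a tilt occurs with probability at least $0.8\cdot3/4=0.6$.

We apply (F1) to these two counts and to the number of heads. With probability at least $1-3e^{-\ell}$, there are at most $m/2+\ell<m$ heads, so the cut filter is always available, and
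$$J\ge\frac{mN_{\rm st}}{10N}-\ell,\qquad|\mathcal T|\ge0.3(N-N_{\rm st})-\ell.\tag{21}$$

From now on assume (19)–(21). They hold together with probability at least $1-13e^{-\ell}\ge1-\delta$.

**Step 3: the potential.** Let $A$ satisfy (18) and put $\rho=\mathcal N(x_\star,A^{-1}/\Lambda)$. This step is deterministic, so $A$ may depend on the run. By Lemma 2,
$$\mathrm{KL}(\rho\|\pi_1)\le\tfrac12\big(\Lambda\|x_\star\|^2+\mathrm{Tr}(A^{-1}-I)+\ln\det A\big)\le2\Lambda$$
and
$$\mathrm{KL}(\rho\|\pi_{t+1})\le\mathrm{KL}(\rho\|\pi_t)+\mathbb E_\rho h_t+\ln\mathbb E_{\pi_t}e^{-h_t}.\tag{22}$$

For $t\in\mathcal T$, convexity gives
$$\mathbb E_\rho h_t=\eta\langle\bar g_t,x_\star-z_t\rangle\le-\eta(f(z_t)-f_\star)+\eta\langle\bar\xi_t,x_\star-z_t\rangle .$$
Moreover, $\|2\eta\bar g'_t\|_{C_t}\le12\eta\gamma=\frac12\sqrt{\Lambda/N}\le\frac12$. By Cauchy–Schwarz and parts 1 and 2 of Lemma 3,
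$$\begin{aligned}\ln\mathbb E_{\pi_t}e^{-h_t}&\le\tfrac12\ln\mathbb E_{\pi_t}e^{-2\eta\langle\bar g'_t,u-z_t\rangle}+\tfrac12\ln\mathbb E_{\pi_t}e^{-2\eta\langle\bar g_t-\bar g'_t,u-z_t\rangle}\\&\le\frac\Lambda N+\frac{\eta^2}\Lambda\|\bar g_t-\bar g'_t\|^2 .\end{aligned}$$

For $t\in\mathcal C$, we have $\langle\nabla f(z_t),x_\star-z_t\rangle\le0$. Therefore
$$\mathbb E_\rho h_t\le\frac1\gamma\Big(|\langle\bar\xi_t,x_\star-z_t\rangle|+\frac{\|\bar g_t\|_{A^{-1}}}{\sqrt\Lambda}\Big).$$
By (18) and (20), these terms sum to at most $2\Lambda$. For every cut, $\ln\mathbb E_{\pi_t}e^{-h_t}\le0$. For an effective cut, it is at most $-1/15$ by part 3 of Lemma 3.

Now sum (22) over $t$ and use (19). Since the divergence is nonnegative,
$$\eta\sum_{t\in\mathcal T}(f(z_t)-f_\star)+\frac J{15}\le2\Lambda+\Lambda+\Lambda+2\Lambda=6\Lambda.\tag{23}$$
Every term on the left is nonnegative, because $z_t\in\mathcal K$.

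**Step 4: conclusion.** Suppose the run is certified. By (23) and convexity, the normalized error is at most
$$\frac{48\Lambda}{\eta N}=1152\,c\Big(\frac{\bar G}{\sqrt N}+\varepsilon_1+\varepsilon_2\sqrt{\frac\Lambda N}\Big)=O(\nu).$$
Here we used $Nb\ge T/12$ and $B\ge T/(12m)$. Appendix B then gives part 1.

Suppose $\bar G\ge G_\Lambda$. By (10) and (20), the matrix $\tilde A$ satisfies (18). So (23) holds, and $J\le90\Lambda$. The first bound in (21) gives $N_{\rm st}\le910\Lambda N/m\le N/2$. The second then gives $|\mathcal T|\ge0.15N-\ell\ge N/8$. This proves part 2. ∎

### D.2 Strongly Convex Case and Unknown $G_\Lambda$

Both proofs use runs indexed by $k=1,\dots,H$, with
$$T_k=\Big\lfloor\frac T{2k^2}\Big\rfloor,\qquad\delta_k=\frac\delta{2k^2},\qquad\Lambda_k=2k\Lambda .$$
The budgets sum to less than $T$, and the failure probabilities to less than $\delta$. Moreover,
$$T_k\ge\frac T{4k^2},\qquad\ell_k\le2k\ell,\qquad K_k\le2kK\le\Lambda_k .$$
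By concavity, $\ln(e+s/a)\ge\ln(e+s)/a$ for $a\ge1$. This gives $b_k\le8k^3b$.

The condition $T\ge64C_0H^6\Lambda b$ therefore ensures $T_k\ge C_0\Lambda_kb_k$. For the same $\bar G$, the quantity $\nu$ in (6) for run $k$ is $O(k^5\nu)$. Also, $G_{\Lambda_k}\le G_\Lambda$.

*Proof of Theorem 2.* By Theorem 1, there is an absolute constant $C\ge1$ such that run $k$, given a valid radius $D'$, has error at most $Ck^5\nu D'$ with probability at least $1-\delta_k$. Define $D_{H+1}=D$ and
$$\tfrac\mu2D_k^2=Ck^5\nu D_{k+1}.$$

Perform the runs in the order $k=H,\dots,1$. Run $k$ uses radius $D_{k+1}$ and is centered at the previous output, or at $x_1$ if $k=H$. Strong convexity gives $F(x)-F_\star\ge\frac\mu2\|x-x_\star\|^2$. So each successful run makes the next radius valid, and all runs succeed with probability at least $1-\delta$.

Put $v_k=\ln(\mu D_k/(2\nu))$. Then $2v_k=v_{k+1}+\ln(Ck^5)$. By the choice of $H$,
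$$v_1=2^{-H}v_{H+1}+\sum_{k=1}^H2^{-k}\ln(Ck^5)\le O(1).$$
The final error is at most $\mu D_1^2/2=2e^{2v_1}\nu^2/\mu$. ∎

*Proof of Theorem 3.* Start every run from $(x_1,D)$. Give run $k$ the guess $\bar G_k=2^k\nu_0\sqrt{T/b}$. Return the output of the certified run with the smallest index, or $x_1$ if there is none.

Since $\bar G_k\ge\nu_0\ge2^{-H}G\ge e^{-\Lambda/2}G$, Theorem 4 applies to every run. Assume that its conclusions hold for all runs, which has probability at least $1-\delta$.

Let $k_\star$ be the smallest $k$ with $\bar G_k\ge G_\Lambda$. It exists because $\bar G_H\ge G$, and minimality gives $2^{k_\star}\nu_0\le2\nu$. By part 2 of Theorem 4, run $k_\star$ is certified. The selected run thus has index $k\le k_\star$. By part 1, its error is
$$O(Dk^52^k\nu_0)\le O\big(D\nu\ln^5(e\nu/\nu_0)\big).\qquad∎$$

## Appendix E: Theoretical Analysis

### E.1 Lemmas on Log-Concave Densities

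Call a density *admissible* if it is proportional to $\exp(-\Lambda\|u\|^2/2-V(u))$ with $V$ convex and Lipschitz. All densities in Algorithm 2 are admissible. Gaussian distributions with nonsingular covariance have finite divergence from them.

**Lemma 2.** If $\pi$ is admissible, then $\Pi(\pi)$ is well defined and its mean lies in $\mathcal K$. If $\rho$ is a Gaussian with mean in $\mathcal K$, then $\mathrm{KL}(\rho\|\Pi(\pi))\le\mathrm{KL}(\rho\|\pi)$.

*Proof.* The density $\pi$ is positive and continuous. So there is $a>0$ with $\mathbb P_\pi(\langle e,u\rangle\ge2)\ge a$ for all unit vectors $e$. Hence $\psi(\theta)\ge\|\theta\|+\ln a$, and the strictly convex function $\psi$ in (4) has a unique minimizer $\theta$.

The gradient of the first term of $\psi$ at $\theta$ is the mean of $\Pi(\pi)$. The optimality condition places this mean in $\arg\min_{y\in\mathcal K}\langle\theta,y\rangle$. Finally, if $\rho$ has mean $x\in\mathcal K$,
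$$\mathrm{KL}(\rho\|\Pi(\pi))-\mathrm{KL}(\rho\|\pi)=\ln\mathbb E_\pi e^{\langle\theta,u\rangle}-\langle\theta,x\rangle\le\psi(\theta)\le\psi(0)=0.\qquad∎$$

**Lemma 3.** Let $\pi$ be admissible, with mean $z$ and covariance $C$. For every vector $w$:

1. $\ln\mathbb E_\pi e^{\langle w,u-z\rangle}\le\|w\|^2/(2\Lambda)$.
2. If $\|w\|_C\le1/2$, then $\ln\mathbb E_\pi e^{\langle w,u-z\rangle}\le6\|w\|_C^2$.
3. If $\|w\|_C\ge4$, then $\ln\mathbb E_\pi e^{-\langle w,u-z\rangle_+}\le-1/15$.

*Proof.* The left side of part 1 vanishes at $w=0$, and so does its gradient. Its Hessian is the covariance of a linear tilt of $\pi$, which is admissible. Part 1 now follows from (F3).

For $s=\|w\|_C>0$, the variable $X=\langle w,u-z\rangle/s$ is log-concave with mean 0 and variance 1. By (F4), $\mathbb E|X|^j\le e\,j!$. If $s\le1/2$, then
$$\mathbb Ee^{sX}\le1+e\sum_{j\ge2}s^j\le1+6s^2 .$$
This proves part 2.

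By (F4) again, $\mathbb P(X\ge1/4)\ge1/e-1/4>0.11$. If $s\ge4$, then
$$\mathbb Ee^{-(sX)_+}\le1-0.11(1-1/e)\le e^{-1/15}.\qquad∎$$

### E.2 Existing Technical Results

**(F1) Chernoff bounds.** Let $Y_t\in[0,y_0]$ be a finite adapted sequence, and let $\mathbb E_t$ condition on the past. Each of
$$\sum_tY_t\le2\sum_t\mathbb E_tY_t+y_0\ell,\qquad\sum_tY_t\ge\tfrac12\sum_t\mathbb E_tY_t-y_0\ell$$
holds with probability at least $1-e^{-\ell}$. This follows from Markov's inequality and the bounds $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$.

**(F2) Von Bahr and Esseen (1965).** Independent centered real variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $p\in[1,2]$. The same inequality holds for Euclidean norms of vectors: apply the scalar case to $\langle\zeta,X_i\rangle$ and average over a standard Gaussian $\zeta$.

**(F3) Brascamp and Lieb (1976).** A density proportional to $\exp(-\Lambda\|u\|^2/2-V(u))$ with $V$ convex has covariance at most $I/\Lambda$.

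**(F4) Lovász and Vempala (2007, Section 5).** Linear marginals of log-concave densities are log-concave. Let $X$ be a real log-concave variable with mean 0 and variance 1. Then its density is at most 1, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>s)\le e^{1-s}$ for all $s\ge0$.
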